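# A Counting Proof of Near-Perfect Load Balancing for Rateless Coded Matrix-Vector Multiplication

Claude

*Autonomous unpublished manuscript*

## Abstract

Slow workers delay distributed matrix-vector multiplication, and moving their tasks to faster workers is expensive. Mallick, Chaudhari, Sheth, Palanikumar and Joshi showed that a fixed assignment of LT-coded rows performs almost as well as ideal dynamic load balancing. In their model each worker has a random initial delay and then computes at a common constant speed. Their latency analysis assumes that any $m$ coded products suffice to decode the product with an $m$-row matrix. In the same setting, we derive both of their latency bounds, in stronger form, from one deterministic inequality. It is proved by counting the products that are unfinished just before decoding. For independent exponential delays it also gives the exact exponential decay rate of the latency gap. The remaining claim of their theorem is that the actual LT decoder needs $m(1+o(1))$ products on average. We prove this directly, without quoting Luby's theorem.

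## 1 Introduction

A large product $\mathbf A\mathbf x$ is usually computed by dividing the $m$ rows of $\mathbf A$ among $p$ workers, so the slowest worker determines the running time. A central queue that hands out one row at a time removes this bottleneck, but requires constant coordination. Mallick et al. [1] instead store $\alpha m$ LT-coded rows, $\alpha>1$, in equal shares at the workers. The master decodes once enough products have arrived, whichever workers they come from.

**The Problem of Finite Storage.** A fast worker can exhaust its share of coded rows, whereas a central queue would have kept it busy. The main theorem of [1] says that, for exponential initial delays and neglecting decoding overhead, the resulting loss in latency is exponentially small in $m$. It also says that the fraction of redundant computations tends to zero. We give a simpler proof of this theorem.

### 1.1 Previous Proof Approaches

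**Idling Events and Conditional Expectations.** The only earlier proof that we know is the original one [1, Appendix C]. It splits the event that the fastest worker becomes idle into $p-1$ events, each defined by a hypothetical schedule in which the slower workers start together. These events are estimated through the spacings of the ordered delays. A second argument treats the expected latency. It conditions on the coded strategy being slower than the ideal one, and removes the spacings one at a time using a lemma on conditional expectations [1, Lemma 11].

**Other Analyses of Partial Work.** Kiani, Ferdinand and Draper [2] and Das, Tang and Ramamoorthy [3] also use the partial results of stragglers. The former model the work done by a given time with a discrete Gaussian distribution, and the latter study worst-case amounts of computation.

**Analysis of LT Decoding.** For the number of computations, [1] quotes Luby's theorem [4] that $m+O(\sqrt m\ln^2(m/\delta))$ encoded symbols suffice with probability at least $1-\delta$. Darling and Norris [5] and Maneva and Shokrollahi [6] study peeling in Poisson models, and [6] gives a binomial recursion for the decoder.

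### 1.2 Counting Approach and its Benefits

Both latencies are $m$-th smallest entries in a list of completion times. If the coded strategy finishes a time $G>0$ later than the ideal one, its fastest worker has been idle for longer than $G$. Yet more than $(\alpha-1)m$ products are unfinished just before decoding. These products must belong to workers that started more than $G$ after the fastest one. Counting them has three benefits.

1. **One Argument for Both Latency Bounds.** The count bounds $G$ itself, so the probability and the expectation follow from the same tail estimate.
2. **No Conditioning.** The count holds for every realization of the delays. It needs no hypothetical schedules, spacings or conditional expectations.
3. **Sharper Bounds.** It improves the estimates of [1], and for exponential delays the decay rate it gives is exact.

**Difference from [1] and from Earlier Decoding Analyses.** The observation that a loss requires the fastest worker to run out of rows is from [1], as is the idea of estimating work through differences of starting times. The new step is to count at the decoding time, which brings $G$ into the inequality. Our treatment of the decoder is independent of this step and replaces what [1] imports from [4]. It uses the Poisson model and recursion of [5, 6]. It also uses the device of continuing an exploration after it stops, which we take from Scalia-Tomba [7] and Janson, Łuczak, Turova and Vallier [8, Section 2].

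### 1.3 Main Theoretical Results

Worker $i$ waits a time $X_i$ and then spends time $\tau$ on each product. We write $T$ for latency and $C$ for the number of products computed. In asymptotic statements $m\to\infty$ with all other parameters fixed.

**Theorem 1.** *Let $p\ge2$ workers each store $\alpha m/p$ encoded rows, where $\alpha>1$, and let the $X_i$ be independent and exponential with rate $\mu$. If, as in [1], latency is evaluated with decoding threshold $m$ (Assumption 1), then*

$$\Pr(T_{\rm LT}>T_{\rm ideal})\le(p-1)\exp\left(-\frac{\mu\tau m(\alpha-1)}{p-1}\right),\tag{1}$$

$$0\le\frac{\mathbb E[T_{\rm LT}]-\mathbb E[T_{\rm ideal}]}{\mathbb E[T_{\rm ideal}]}\le\frac{p(p-1)}{\mu\tau m}\exp\left(-\frac{\mu\tau m(\alpha-1)}{p-1}\right).\tag{2}$$

*With the actual decoding threshold of the Robust Soliton LT code,*

$$\frac{\mathbb E[C_{\rm LT}]}{\mathbb E[C_{\rm ideal}]}=1+\epsilon,\qquad 0\le\epsilon=O\left(\frac{\ln^2m}{\sqrt m}\right).\tag{3}$$

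**Comparison with the Original Bounds.** Theorem 1 of [1] is labeled informal. Its precise latency statements are Theorem 3, Corollary 2 and Theorem 4 of that paper. Table 1 in Section 4 shows that our results imply all three.

### 1.4 Organization

Sections 2 and 3 recall the model and the code. Section 4 states the counting lemma and the results that make up Theorem 1. The proofs are in the appendices. Appendix A treats the decoder, while Appendices B and C.1 contain the entire proof of (1) and (2). Appendix C.2 determines the exact decay rate and is not needed for Theorem 1.

## 2 Problem Formulation

### 2.1 System Model

The master encodes the $m$ rows of $\mathbf A$ into $m_e=\alpha m$ rows. Each of the $p\ge2$ workers stores $\ell=m_e/p$ of them, where $\ell$ is an integer. On receiving $\mathbf x$, a worker multiplies its rows by $\mathbf x$ in a fixed order and reports each product immediately.

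### 2.2 Performance Criteria

**Definition 1 (Latency).** $T$ is the first time at which the master has enough products to decode $\mathbf A\mathbf x$.

**Definition 2 (Computations).** $C$ is the number of products completed by that time.

### 2.3 Benchmark for Comparison

**Ideal Load Balancing.** The $m$ uncoded rows wait in a central queue, and a worker takes the next row whenever it is free. Thus $C_{\rm ideal}=m$.

## 3 Rateless Coded Strategy

Fix $c>0$ and $\delta\in(0,1]$, and let $m$ be large. Put $R=c\sqrt m\ln(m/\delta)$, and let $K$ be $m/R$ rounded up or down to an integer. For $1\le d\le m$ define

$$u_d=\begin{cases}\dfrac1m,&d=1,\\[2mm]\dfrac1{d(d-1)},&d\ge2,\end{cases}\qquad v_d=\begin{cases}R/(dm),&d<K,\\ R\ln(R/\delta)/m,&d=K,\\ 0,&d>K.\end{cases}$$

Let $w_d=u_d+v_d$ and $\beta=\sum_dw_d$. Luby's Robust Soliton distribution [4] gives probability $w_d/\beta$ to degree $d$. (The display in [1] has $m(m-1)$ in place of $d(d-1)$, a misprint.)

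Each encoded row is formed by drawing a degree $d$ and adding the rows indexed by a uniformly random $d$-subset of $\{1,\dots,m\}$, called its *support*. Encoded rows are independent of each other and of the delays. The peeling decoder repeatedly finds a received product with exactly one unknown summand and solves for that summand.

**Definition 3 (Decoding Threshold).** List the encoded products in order of arrival, and extend the list indefinitely with independently generated ones. Then $M'$ is the length of the shortest prefix from which peeling recovers all of $\mathbf A\mathbf x$.

The supports in this list are i.i.d., because the order depends only on the delays. Each product yields at most one unknown, so $M'\ge m$.

## 4 Performance Analysis

### 4.1 Delay Model

While it has work, worker $i$ completes products at the times

$$X_i+k\tau,\qquad k=1,2,\dots,$$

where $X_i\ge0$ and $\tau>0$. We call these times *slots* and count them with multiplicity. A slot is *stored* if $k\le\ell$, so there are $m_e$ stored slots. We write $X_{1:p}\le\dots\le X_{p:p}$ for the ordered delays and $x^+=\max(x,0)$.

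### 4.2 Ideal Load Balancing Strategy

The central queue always fills the earliest free slot. Hence $T_{\rm ideal}$ is the $m$-th smallest slot. Some worker completes at least $m/p$ products, so

$$T_{\rm ideal}\ge\tau m/p.\tag{4}$$

### 4.3 Latency of the Rateless Coded Strategy

The latency proofs in [1] replace $M'$ by $m$, by Assumption 1 of that paper. We do the same.

**Assumption 1.** In evaluating latency, the decoding threshold is taken to be $m$.

Thus $T_{\rm LT}$ is the $m$-th smallest *stored* slot. In particular, it cannot increase when $\alpha$ increases. Define the gap, the lags, and the time needed for the surplus products by

$$G=T_{\rm LT}-T_{\rm ideal}\ge0,\qquad D_i=X_i-X_{1:p},\qquad\theta=\tau(m_e-m)=\tau m(\alpha-1).$$

**Lemma 1 (Counting Unfinished Products).** *Under Assumption 1, for any delays,*

$$G>0\quad\Longrightarrow\quad\sum_{i=1}^p(D_i-G)^+>\theta.$$

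**Theorem 2 (Rateless v/s Ideal).** *Under Assumption 1, for any delays,*

$$G\le\left(X_{p:p}-X_{1:p}-\frac\theta{p-1}\right)^+.$$

**Corollary 1.** *If, in addition, the $X_i$ are independent and exponential with rate $\mu$, then*

$$\Pr(G>0)\le(p-1)\,e^{-\mu\theta/(p-1)},\qquad\mathbb E[G]\le\frac{p-1}\mu\,e^{-\mu\theta/(p-1)}.$$

The first bound is (1). The second, together with (4), gives (2).

| Quantity | Bound in [1] | Bound here |
|---|---|---|
| $\Pr(G>0)$, general delays | $\sum_{j=2}^p\Pr\left(X_{j:p}-X_{1:p}\ge\frac\theta{p-1}\right)$ (Theorem 3) | $\Pr\left(X_{p:p}-X_{1:p}>\frac\theta{p-1}\right)$ |
| $\Pr(G>0)$, exponential delays | $p\,e^{-\mu\theta/p^2}$ (Corollary 2) | $(p-1)e^{-\mu\theta/(p-1)}$ |
| $\mathbb E[G]$, exponential delays | $\left(\tau\alpha mp^2+\frac{p^2}\mu+\tau p\right)e^{-\mu\theta/p^2}$ (Theorem 4) | $\frac{p-1}\mu e^{-\mu\theta/(p-1)}$ |

*Table 1. Latency bounds under Assumption 1. Each bound in the last column is at most the corresponding bound of [1].*

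For large $m$, Lemma 1 also removes the factor $p-1$ from the exponent, and the resulting rate is exact.

**Theorem 3 (Exact Decay Rate).** *Under the hypotheses of Corollary 1, if $1<\alpha<p$, then both $\Pr(G>0)$ and $\mathbb E[G]$ are of the form*

$$\exp\big(-\mu\tau m(\alpha-1)+O(\ln m)\big).$$

*If $\alpha\ge p$, then $G=0$.*

**Remark 1.** The informal Theorem 1 of [1] prints its first bound as an equality and omits $\mu$ from the exponent of the second. We follow the precise statements in [1], which are inequalities containing $\mu$. Theorem 3 shows that this reading is necessary. For $1<\alpha<p$, the printed equality fails for large $m$, and the bound without $\mu$ holds when $\mu>1/p^2$ but fails when $\mu<1/p^2$.

### 4.4 Computations of the Rateless Coded Strategy

Assumption 1 is not used here.

**Theorem 4 (Expected Decoding Threshold).** *For the code of Section 3, with $c$ and $\delta$ fixed,*

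$$\mathbb E[M']=m+O(\sqrt m\ln^2m).$$

With exponential delays the slots are almost surely distinct. Hence $C_{\rm LT}=M'$, unless the workers finish all $m_e<M'$ rows without decoding, in which case we set $C_{\rm LT}=m_e$. Either way $m\le C_{\rm LT}\le M'$, so Theorem 4 gives (3). By Markov's inequality applied to $M'-m$, the probability of running out of rows tends to zero.

## 5 Concluding Remarks

Under the decoding assumption of [1], the latency lost to finite storage is bounded by a deterministic function of the workers' starting times. The delay distribution enters only when that function is averaged. Theorem 2 therefore applies equally to dependent, non-identical or heavy-tailed delays. The count does use the common speed $1/\tau$, and we make no claim about workers with different speeds.

## A Properties of LT Codes

This appendix proves the property of the code for which [1] cites [4].

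**Proof of Theorem 4.** Cut the list of encoded symbols into batches of independent Poisson$(\beta m)$ sizes. Let $f$ be the probability that peeling fails on a single batch. A batch is needed only if each earlier batch fails on its own, and this event is independent of its size. Hence

$$\mathbb E[M']\le\beta m\,(1+f+f^2+\cdots).$$

Since $\sum_du_d=1$, we have $\beta=1+O(\ln^2m/\sqrt m)$. It therefore suffices to show that $f=O(1/R)$.

*Step 1: The number of unknowns is binomial.* In one batch, the numbers of symbols with the various supports are independent Poisson variables. A support of size $d$ has mean $mw_d/\binom md=dw_d/\binom{m-1}{d-1}$. For a set $P$ of size $k<m$ and an index $i\notin P$, the supports $S$ with $S\setminus P=\{i\}$ therefore have total mean

$$\Lambda_k=\sum_{d=1}^md\,w_d\,r_{d-1},\qquad\text{where }r_j=\binom kj\Big/\binom{m-1}j.$$

Set $\Lambda_{-1}=0$ and $P_0=\emptyset$, and run the decoder as follows. At step $k=0,\dots,m-1$, recover every unknown index $i$ for which some received support satisfies $S\setminus P_k=\{i\}$. Then form $P_{k+1}$ by adding to $P_k$ the smallest recovered index outside it. If there is no such index, the decoder stalls with exactly $m-k$ unknowns.

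At a step $k\ge1$, only supports containing the newest element of $P_k$ need inspection. They have at least two elements outside every earlier $P_j$, so they have not been inspected before. At every step, different unknown indices involve different supports. Thus, given the past, each unknown index stays unknown independently with probability $e^{-(\Lambda_k-\Lambda_{k-1})}$.

After a stall, continue this thinning with independent coins. The number $N_k$ of indices left after step $k$ is then Binomial$(m,e^{-\Lambda_k})$, and

$$f\le\sum_{k=0}^{m-1}\Pr(N_k\ge m-k).\tag{5}$$

*Step 2: A lower bound on $\Lambda_k$.* Put $L=m-k$. The beta integral gives $\big(j\binom{m-1}j\big)^{-1}=\int_0^1(1-y)^{j-1}y^{m-1-j}\,dy$. By the binomial theorem, the weights $u_d$ with $d\ge2$ contribute to $\Lambda_k$ the amount

$$\sum_{j=1}^k\frac{r_j}j=\int_0^1y^{L-1}\,\frac{1-y^k}{1-y}\,dy=\sum_{j=L}^{m-1}\frac1j\ge\ln\frac mL.$$

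Next put $s=Kv_K=\ln(R/\delta)+o(1)$ and $q_j=\binom kj/\binom mj\in[0,1]$. Then $r_j=q_j\,m/(m-j)\ge q_j$ and $q_j-q_{j+1}=q_j\,L/(m-j)=(L/m)r_j$. By telescoping, the weights $v_d$ contribute

$$\frac Rm\sum_{j=0}^{K-2}r_j+s\,r_{K-1}\ \ge\ \frac RL(1-q_{K-1})+s\,q_{K-1}\ \ge\ x,\qquad\text{where }x=\min(R/L,\,s).$$

Together these give $\mathbb E[N_k]=me^{-\Lambda_k}\le Le^{-x}$.

*Step 3: Summation.* Markov's inequality applied to $e^{xN_k}$ gives

$$\Pr(N_k\ge L)\le\exp\big((e^x-1)\mathbb E[N_k]-xL\big)\le\exp\big(-L(x-1+e^{-x})\big).$$

If $x=s$, this is at most $e^{-L(s-1)}$.

If $x=R/L$, use $x-1+e^{-x}\ge x^2/(2+x)$. This inequality holds because $x-2+(2+x)e^{-x}$ vanishes at $0$ and is increasing. Since $R\le m$ for large $m$, the probability is at most $e^{-R^2/(2L+R)}\le e^{-R^2/(3m)}$.

Finally, $R^2/m=c^2\ln^2(m/\delta)$ and $e^{-s}=O(1/R)$, so (5) yields

$$f\le m\,e^{-R^2/(3m)}+\sum_{L\ge1}e^{-L(s-1)}=O(1/R).\qquad\blacksquare$$

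## B On the Lags of Exponential Random Variables

We use one standard form of memorylessness. If the $X_i$ are independent and exponential with rate $\mu$, then for any worker $j$ and any $t_i\ge0$,

$$\Pr(X_i-X_j>t_i\text{ for all }i\ne j)=\int_0^\infty\mu e^{-\mu x}\prod_{i\ne j}e^{-\mu(x+t_i)}\,dx=\frac1p\prod_{i\ne j}e^{-\mu t_i}.$$

So, whichever worker is fastest, the other $p-1$ lags are independent and exponential with rate $\mu$.

## C Proof of Delay Analysis Results

### C.1 Rateless v/s Ideal

**Proof of Lemma 1.** Every slot earlier than $X_{1:p}+(\ell+1)\tau$ is stored. If $T_{\rm ideal}$ were earlier than this time, the $m$ smallest slots would all be stored and $G$ would be $0$. Hence $G>0$ implies

$$T_{\rm LT}=T_{\rm ideal}+G\ge X_{1:p}+(\ell+1)\tau+G.$$

A stored slot with $X_i+k\tau\ge T_{\rm LT}$ therefore satisfies

$$1\le\ell+1-k\le(D_i-G)/\tau,$$

so worker $i$ has at most $(D_i-G)^+/\tau$ such slots. There are at least $m_e-m+1$ such slots in total, because $T_{\rm LT}$ is the $m$-th smallest of the $m_e$ stored slots. Thus $\sum_i(D_i-G)^+\ge\tau(m_e-m+1)>\theta$. ∎

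**Proof of Theorem 2.** Suppose $G>0$. The fastest worker contributes $0$ to the sum in Lemma 1, so one of the other $p-1$ workers has $D_i-G>\theta/(p-1)$. Now use $D_i\le X_{p:p}-X_{1:p}$. ∎

**Proof of Corollary 1.** For $t\ge0$, Theorem 2, Appendix B and the union bound give

$$\Pr(G>t)\le\Pr\left(\max_iD_i>t+\frac\theta{p-1}\right)\le(p-1)\,e^{-\mu\theta/(p-1)}\,e^{-\mu t}.$$

Set $t=0$ for the probability, and integrate over $t\ge0$ for the expectation. ∎

### C.2 Exact Decay Rate

**Proof of Theorem 3.** If $\alpha\ge p$, then $\ell\ge m$, so the $m$ smallest slots are stored and $G=0$. Assume now that $\alpha<p$, that is, $\ell<m$.

*Upper bound.* Let $Z=\sum_iD_i$. If $G>0$, some term in Lemma 1 is positive, so $\theta<\sum_i(D_i-G)^+\le Z-G$. By Appendix B, $Z$ is a sum of $p-1$ independent exponentials. Hence, for $t\ge0$,

$$\Pr(G>t)\le\Pr(Z>\theta+t)=e^{-\mu(\theta+t)}\sum_{j=0}^{p-2}\frac{\mu^j(\theta+t)^j}{j!}.$$

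Setting $t=0$, or integrating over $t$, shows that $\Pr(G>0)$ and $\mathbb E[G]$ are both $O(m^{p-2}e^{-\mu\theta})$.

*Lower bound.* With probability $e^{-\mu\theta-\mu\tau(p^2-1)}$, all $p-1$ slower workers have lag greater than $\theta/(p-1)+(p+1)\tau$. It suffices to show that $G\ge\tau$ on this event.

Put $t_0=X_{1:p}+(\ell+p+1)\tau$. Up to time $t_0$, each slower worker has fewer than

$$\ell-\frac{m_e-m}{p-1}=\frac{m-\ell}{p-1}$$

slots, and the fastest worker has $\ell$ stored slots. The total is less than $m$, so $T_{\rm LT}>t_0$.

Each worker has at most one slot in $(T_{\rm LT}-\tau,\,T_{\rm LT}]$. Thus at least $m-p$ stored slots occur by time $T_{\rm LT}-\tau$. The $p$ unstored slots $X_{1:p}+k\tau$ with $\ell<k\le\ell+p$ also occur by then. Hence $T_{\rm ideal}\le T_{\rm LT}-\tau$. ∎
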